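# Safe Transfer under Arbitrary Constraints from Near-Linearly Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints are inferred from demonstrations so that an agent can act safely on tasks it was never shown; however, known guarantees grow with the number of states or the complexity of the constraint class. We prove that in deterministic, reversible, planar environments neither quantity matters. If tasks start and end at $k$ landmarks, then $O(k\log^2 k/(\epsilon\delta))$ demonstrations suffice to solve a new task safely, at no more than $1+\epsilon$ times the demonstrator's cost, with probability $1-\delta$. This holds for every constraint set, every distribution over the $k^2$ tasks and every safe demonstrator, however irrational. Irreversible dynamics cost one more logarithm. We further show that *(1)* the dependence on $k$ is optimal up to logarithms, even for exact Bayesian inference, and every family of transition graphs either obeys such a bound or needs $\Omega(k^2)$ demonstrations, *(2)* if a fraction $\eta$ of the demonstrations silently violate constraints, a learner given a cost budget fails with probability at most $14\eta$ plus a term of the same near-linear order, and *(3)* an active learner that designs its own sub-tasks can learn all tasks from nearly as few demonstrated actions as it takes to connect the landmarks.

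## 1 Introduction

Safety constraints are shared across tasks. A robot that has watched a few trips through a home should be able to make many other trips without hitting the furniture. Papadimitriou et al. (2022) pursue this goal with Bayesian Inverse Constraint Reinforcement Learning (BICRL). Their method treats every subset of states as a possible constraint set, allows imperfect demonstrators, queries single actions, and composes what it learns from sub-tasks.

Their evidence for composition is experimental, and their theory concerns the mixing time of a sampler. They leave open how to obtain policies with safety guarantees, which queries to ask, and how to design the sub-tasks. Underneath these lies a basic question: *how many demonstrations does safe transfer take when nothing is assumed about the constraints?*

There are two obvious answers. The learner can wait until it has seen the relevant states, which takes order $|S|$ demonstrations. It can also wait until it has seen the relevant tasks, which takes order $k^2$ demonstrations for $k$ possible endpoints. In an $L\times L$ room with doors along its walls, both answers are $L^2$, the area of the room.

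In this work, we show that the right answer for planar environments is $\tilde\Theta(k)$. For the room, the number of demonstrations scales with the perimeter. The reason is that trajectories in the plane must meet, and an agent can change trajectories where they do. Our main theorem says that in any list of demonstrations, all but $\tilde O(k/\epsilon)$ can be replaced by three pieces of the others, at a cost increase of at most a factor $1+\epsilon$. Our guarantees for passive learning, unreliable demonstrators and active learning all come from this theorem and its proof.

## 2 Related Work

**Constraint Inference:** Chou et al. (2018) and Scobee & Sastry (2020) deduce constraints from the cheap trajectories that a demonstrator avoids. The former also certify demonstrated states as safe. Finite-sample guarantees depend on the size of the state space (Yue et al., 2024), the constraint class (Kim et al., 2023) or a linear parameterization (Lindner et al., 2024). Related bounds for imitation learning (Rajaraman et al., 2020) and inverse RL (Schlaginhaufen & Kamgarpour, 2026) scale with the number of states or parameters. For unrestricted planar constraints, we know of no earlier bound below $\min\{|S|,k^2\}$ for near-optimal transfer.

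**Trajectory Stitching:** Planning with pieces of earlier trajectories is an established technique (Phillips et al., 2012), and Ghugare et al. (2024) view it as generalization to new start-goal pairs. Our contribution is its sample complexity.

**Planar Spanners:** Thorup (2004) approximates planar distances through a few entry points on separating shortest paths, and our Lemma A.3 adapts that idea. Klein (2006), Le (2020) and Chang et al. (2022) build small networks that nearly preserve distances among terminals. These constructions know the graph and choose their own paths. Our passive learner receives arbitrary walks, and our active learner sees only a small part of the safe graph. The latter borrows from greedy spanners (Althöfer et al., 1993) and path buying (Baswana et al., 2010).

**Other Tools:** We use the separator theorem of Lee (2017), applied recursively in the manner of Fox & Pach (2010). Section 5 uses sample compression (Littlestone & Warmuth, 1986) and exponential weights for routing (Aspnes et al., 1997). The planar lower bound adapts the weighted grids of Gavoille et al. (2004) and Abboud & Dahlgaard (2016).

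## 3 Constraint Inference by Splicing

### 3.1 Preliminaries

A deterministic MDP is a finite directed graph $G=(S,E)$. Each edge has a known cost $c(e)>0$, the negative of its nominal reward. The cost $c(\xi)$ of a walk is the sum over its edges. We call $G$ *reversible* if every edge has a reverse edge of equal cost. The unknown constraint set $C\subseteq S$ is arbitrary, and a walk is *safe* if it avoids $C$.

In all upper bounds, the undirected graph underlying $G$ has no $K_h$ minor, and constants depend only on $h$. Planar graphs, including four-neighbor grid worlds, have $h=5$. Buildings with a bounded number of staircases and highways with a bounded number of lanes also qualify.

There is a set $K$ of $k\ge2$ *landmarks*. A *task* is an ordered pair of landmarks, and a *demonstration* is a walk of positive cost that starts and ends in $K$. Let $\Lambda$ bound the ratio between the costs of any two demonstrations. With unit costs, $\Lambda$ is at most the horizon. For $\epsilon\in(0,1]$, put

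$$a=\begin{cases}1/\epsilon & \text{if } G \text{ is reversible},\\ \ln(3\Lambda)/\epsilon & \text{otherwise.}\end{cases}\tag{1}$$

### 3.2 Problem Statement

Demonstrations $\xi_1,\dots,\xi_m,\xi$ are drawn independently from an unknown distribution, which describes both the choice of task and the demonstrator's behavior. No model of rationality is assumed. The learner sees $\xi_1,\dots,\xi_m$ and the endpoints of $\xi$. It *succeeds* if it returns a safe route between those endpoints of cost at most $(1+\epsilon)c(\xi)$, and *fails* otherwise.

### 3.3 Splicing Algorithm

When the demonstrations are safe, we use the most cautious estimate consistent with them.

---

**Algorithm 1** Cautious Constraint Inference

1. Let $\hat C$ be the set of states that no demonstration visits.
2. Given a task, **return** a cheapest route that avoids $\hat C$, or abstain if there is none.

---

This estimate has no false negatives, but it may label almost every free state as constrained. We show that these false positives cost little.

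A *splice* of a list of demonstrations is a walk made of at most three contiguous pieces of them. If $G$ is reversible, pieces may be traversed backwards. A list *matches* $\xi$ if it has a splice with the same start and goal as $\xi$ and cost at most $(1+\epsilon)c(\xi)$.

### 3.4 Theoretical Properties

**Theorem 1.** *There is an integer $s=O(ak\log^2k)$ such that, in every finite list of demonstrations, at most $s$ members are not matched by the remaining members.*

The proof, in Appendix A, plays two facts against each other. A large family of walks with few endpoints must have many intersections. Yet among irreplaceable demonstrations, each can meet only $O(ak)$ costlier ones, since it offers them a common middle piece.

**Theorem 2.** *For every constraint set and every distribution over safe demonstrations, Algorithm 1 never returns an unsafe route, and*

$$\Pr[\text{failure}]\le\frac{s}{m+1}=O\!\left(\frac{ak\log^2k}{m}\right).\tag{2}$$

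The probability is over the training demonstrations and the new one. Lemma C.2 gives a version that holds with high probability over the training set.

Theorem 2 also applies to Bayesian planning. Take any prior, and any likelihood under which demonstrations are safe, such as that of BICRL with an infinite penalty. Every visited state then has posterior probability zero of being constrained. The cheapest route that is safe with posterior probability one therefore costs no more than the route of Algorithm 1, and inherits its cost guarantee.

## 4 Lower Bounds

A Bayesian learner can also reason about states that the demonstrator avoids. In the worst case this does not improve the dependence on $k$. In the next theorem the demonstrator is optimal, and the learner knows the environment, the task distribution and the prior from which $C$ is drawn.

**Theorem 3.** *Let $k\ge4$, $\epsilon\le1/4$ and $m\ge1$. In each case below, there is an instance on which every learner fails with probability $\Omega(\min\{1,t/m\})$.*

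*(a) Reversible planar environments, with $t=k\min\{k,\epsilon^{-1/2}\}$.*

*(b) Any undirected transition graph with a sufficiently large clique minor, with suitable costs and $t=k^2$.*

*(c) Planar environments with stochastic transitions and two landmarks, with $t\ge2$ arbitrary.*

Part (a) shows that (2) is optimal in $k$ and $m$ up to logarithms. It also shows that exact optimality takes $\Omega(k^2)$ demonstrations even in the plane. Part (c) shows that determinism cannot simply be dropped.

Part (b) and Theorem 2 give a dichotomy for families of undirected transition graphs with arbitrary positive costs. Fix $\epsilon$ and a small failure probability. **If the family excludes a minor, $\tilde O(k)$ demonstrations suffice. Otherwise $\Omega(k^2)$ are necessary.** Three-dimensional grids are of the second kind.

## 5 Demonstrators That Violate Constraints

With a finite penalty, a Boltzmann demonstrator occasionally enters a constraint state. Algorithm 1 is fragile here, since one unsafe shortcut may attract every task. The remedy is to limit how much the learner relies on any single demonstration.

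A rare shortcut may be legitimate or unsafe, so we tell the learner how fast it has to be. The *request* of $\xi$ is the triple $(u,v,b)$ of its start, its goal and the budget $b=c(\xi)$. Success is defined as before. Set

$$\sigma=2s\,(1+\lfloor2\log_2k\rfloor),\qquad \delta_n=\frac{48(\sigma+1)\ln(n+1)}{n}.\tag{3}$$

Given a pool of $n$ demonstrations with weights $w_j$, define a rule $R_w$ as follows. Among the splices from $u$ to $v$ of cost at most $(1+\epsilon)b$, choose one that minimizes the largest weight of a demonstration used. Abstain if there is no such splice, or if that weight exceeds $\sum_jw_j/(n\delta_n)$.

---

**Algorithm 2** Balanced Splicing

1. Take the largest $n$ with $n+T\le m$, where $T=\lceil n\log_2n\rceil$.
2. Use the first $n$ demonstrations as the pool, with all weights equal to 1.
3. For each of the next $T$ demonstrations, apply $R_w$ to its request and double the weight of every pool member used.
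4. **Return** $R_w$ with the weights held at the start of a uniformly random round.

---

**Theorem 4.** *Let $m\ge4$, and suppose a random demonstration is unsafe with probability $\eta$. Algorithm 2 runs in polynomial time, does not know $\eta$, and satisfies*

$$\Pr[\text{failure}]\le14\eta+O\!\left(\frac{ak\log^3k\,\log^2m}{m}\right).\tag{4}$$

Violations may depend arbitrarily on the task and the trajectory. A term of order $\eta$ is unavoidable. Indeed, consider a task of probability $2\eta$ with two equal routes, one of them forbidden, on which the demonstrator flips a coin.

## 6 Active Learning with Sub-Tasks

We now count single actions and ask for a guarantee on every task. Let $G$ be reversible with unit costs, and let the landmarks be joined by safe routes. Write $d$ for the shortest safe distance and $d_H$ for distance in a subgraph $H$. Let $W$ be the fewest edges in a connected safe subgraph that contains $K$.

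A *sub-task* asks the demonstrator to reach any state of a set $\Gamma$. A *query* $(u,\Gamma)$ returns the first action of a shortest safe route from $u$ to $\Gamma$, with ties broken arbitrarily. To *follow* the demonstrator is to query repeatedly and take the actions returned.

The useful sub-task is to reach any landmark that the current roadmap considers far away. One short walk then either reveals a shortcut or rules out shortcuts to all those landmarks at once.

---

**Algorithm 3** Active Splicing

1. Set $\alpha=\epsilon/12$. Start $H$ at one landmark. From each other landmark, follow the demonstrator to $H$ and add the path. Call the resulting tree $H_0$ and its number of edges $W_0$.
2. **For** $D=1,2,4,\dots$ with $D<2W_0$:
   - Cut a tour around $H_0$ into arcs of length $\alpha D$. Let $V_D$ hold one landmark from each arc that has one.
   - **For** each $u\in V_D$ and each $t=i\alpha D$ with $1\le i\le\lceil3/\alpha\rceil$, **repeat**:
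     - Set $\Gamma=\{v\in V_D: d_H(u,v)>t+\alpha D\}$. If $\Gamma$ is empty, stop repeating.
     - Follow the demonstrator from $u$ toward $\Gamma$ for at most $t$ steps.
     - If the walk reaches $\Gamma$, add it to $H$. Otherwise stop repeating.
3. **Return** $H$.

---

**Theorem 5.** *Algorithm 3 makes $O(W\epsilon^{-2}\log^4(2W))$ queries, all at safe states. It returns a safe roadmap with $d_H(u,v)\le(1+\epsilon)d(u,v)$ for all $u,v\in K$. In some planar environments, every learner that succeeds with probability $1/2$ needs $\Omega(W)$ queries.*

A learner that uses only demonstrated transitions needs $W$ queries just to connect the landmarks. For fixed $\epsilon$, Algorithm 3 is therefore within a polylogarithmic factor of the best such learner *on every instance*. Appendix D.2 shows that a Boltzmann demonstrator can answer the queries with logarithmic overhead, given only a lower bound on its rationality.

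## 7 Continuous State Spaces

Suppose demonstrations are polygonal curves in the plane, cost is length, and $C$ is any subset of the plane. A finite list of such curves becomes a reversible planar graph once vertices are placed at waypoints and crossings. Theorem 1 applies to this graph. Theorems 2 and 4 use the environment only through Theorem 1, so they hold with routes planned along the observed curves. No discretization, clearance or regularity of the obstacles is needed.

## 8 Conclusion

We showed that in deterministic planar environments, the number of demonstrations needed for safe, near-optimal transfer is governed by the number of task endpoints. It does not depend on the number of states or the shape of the constraints. Excluding a minor is exactly the condition under which this happens. The guarantee tolerates unobserved violations, and with designed sub-tasks all tasks can be learned for nearly the price of connecting their endpoints.

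## 9 Limitations and Future Directions

Our results concern acting safely. They do not recover $C$ or sample its posterior. Tasks share one cost function, and Theorem 4 needs a budget with each request. Theorem 3(c) rules out a general extension to stochastic dynamics, but a bound for grids with small slip probability remains possible. We do not know whether the factor $\log^2k$ is needed, or where between $\epsilon^{-1/2}$ and $\epsilon^{-1}$ the true dependence lies.

## References

- A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. *FOCS*, 2016.
- I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.
- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
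- S. Baswana, T. Kavitha, K. Mehlhorn, and S. Pettie. Additive spanners and (α, β)-spanners. *ACM Trans. Algorithms*, 2010.
- H.-C. Chang, R. Krauthgamer, and Z. Tan. Almost-linear ε-emulators for planar graphs. *STOC*, 2022.
- G. Chou, D. Berenson, and N. Ozay. Learning constraints from demonstrations. arXiv:1812.07084, 2018.
- J. Fox and J. Pach. A separator theorem for string graphs and its applications. *Combin. Probab. Comput.*, 2010.
- C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.
- R. Ghugare, M. Geist, G. Berseth, and B. Eysenbach. Closing the gap between TD learning and supervised learning: a generalisation point of view. *ICLR*, 2024.
- M. Imase and B. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 1991.
- K. Kim, G. Swamy, Z. Liu, D. Zhao, S. Choudhury, and Z. S. Wu. Learning shared safety constraints from multi-task demonstrations. *NeurIPS*, 2023.
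- P. Klein. A subset spanner for planar graphs, with application to subset TSP. *STOC*, 2006.
- H. Le. A PTAS for subset TSP in minor-free graphs. *SODA*, 2020.
- J. R. Lee. Separators in region intersection graphs. *ITCS*, 2017.
- D. Lindner, X. Chen, S. Tschiatschek, K. Hofmann, and A. Krause. Learning safety constraints from demonstrations with unknown rewards. *AISTATS*, 2024.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- J. Matoušek. Near-optimal separators in string graphs. *Combin. Probab. Comput.*, 2014.
- D. Papadimitriou, U. Anwar, and D. S. Brown. Bayesian methods for constraint inference in reinforcement learning. *TMLR*, 2022.
- M. Phillips, B. Cohen, S. Chitta, and M. Likhachev. E-Graphs: bootstrapping planning with experience graphs. *RSS*, 2012.
- N. Rajaraman, L. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
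- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- D. Scobee and S. S. Sastry. Maximum likelihood constraint inference for inverse reinforcement learning. *ICLR*, 2020.
- M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *J. ACM*, 2004.
- B. Yue, J. Li, and G. Liu. Provably efficient exploration in inverse constrained reinforcement learning. arXiv:2409.15963, 2024.

## A Theoretical Analysis and Proof of the Splicing Theorem

### A.1 Preliminaries

Two walks *meet* if they share a state. The *intersection graph* of a list of walks has one vertex per walk and one edge per pair that meets.

**Lemma A.1.** *For every $h$ there is a constant $c_h$ with the following property. Suppose the intersection graph of $n\ge2$ connected subgraphs of a $K_h$-minor-free graph has $e$ edges. Then one can delete at most $c_h\sqrt e$ of its vertices so that every remaining component has at most $2n/3$ vertices.*

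*Proof.* See Lee (2017). □

For planar environments, the earlier bound $O(\sqrt e\log e)$ of Matoušek (2014) would also serve, at the price of another factor $\log^2k$ in our results.

**Lemma A.2.** *Consider $n\le k^2$ walks with at most $k$ distinct endpoints, and let $b\ge1$. Suppose every sublist with $n'$ members and $k'$ distinct endpoints has at most $bn'k'$ pairs that meet. Then $n=O(bk\log^2(2k))$.*

*Proof.* Proceed in rounds. In each round, apply Lemma A.1 to every component of the current intersection graph that has at least two members.

Suppose component $i$ has $n_i$ members and $k_i$ distinct endpoints. Walks in different components share no state, so $\sum_ik_i\le k$. By Cauchy–Schwarz, a round deletes at most

$$\sum_ic_h\sqrt{bn_ik_i}\le c_h\sqrt{bnk}$$

walks. After $r=\lceil\log_{3/2}n\rceil$ rounds the surviving walks are pairwise disjoint, so there are at most $k$ of them. Thus $n\le k+rc_h\sqrt{bnk}$. If $n>2k$, this gives $n\le4c_h^2r^2bk$. Finally, $r=O(\log(2k))$ because $n\le k^2$. □

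### A.2 The Splicing Theorem

Call a list *irreducible* if no member is matched by the other members. Every sublist of an irreducible list is irreducible.

**Lemma A.3.** *Let $Q$ belong to an irreducible list with $k'$ distinct endpoints. At most $16ak'$ other members $P$ meet $Q$ and have $c(P)\ge c(Q)$.*

*Proof.* Let $\mathcal P$ be the set of these members. For each $P\in\mathcal P$, fix a shared state together with one occurrence of it on $P$ and one on $Q$. Call this the *junction* of $P$. Let $f(P)$ and $x(P)$ be the costs of $P$ and of $Q$ up to the junction.

Call $P$ *entry-redundant* if some other $P'\in\mathcal P$ with the same start has the following property. One can follow $P'$ to its junction, and then move along $Q$ to the junction of $P$, at total cost at most $f(P)+\epsilon c(P)/2$.

Likewise, call $P$ *exit-redundant* if some other $P''\in\mathcal P$ with the same goal has the following property. One can move along $Q$ from the junction of $P$ to that of $P''$, and then follow $P''$ to the goal, at total cost at most $c(P)-f(P)+\epsilon c(P)/2$.

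If $P$ were both, then a prefix of $P'$, one piece of $Q$ and a suffix of $P''$ would match it. Here the two movements along $Q$ merge into one piece of no greater cost. So no $P$ is both. It suffices to show that, for each start $u$, at most $8a$ members starting at $u$ fail to be entry-redundant. The same bound for goals follows by reversing all edges.

Fix $u$. For members starting at $u$, define

$$y(P)=f(P)-x(P)+2c(Q),\qquad\text{so that}\qquad c(Q)\le y(P)\le3c(P).$$

If $x(P')\le x(P)$, then following $P'$ and moving forward on $Q$ reaches the junction of $P$ at cost

$$f(P')+x(P)-x(P')=f(P)+y(P')-y(P).\tag{5}$$

Suppose a class of members satisfies $y(P')-y(P)\le\epsilon c(P)/2$ for all $P,P'$ in it. By (5), all of them are entry-redundant except possibly one that minimizes $x$. It remains to count classes.

*General case.* Group the members by $\lfloor\log_{1+\epsilon/6}(y(P)/c(Q))\rfloor$. Within a class,

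$$y(P')-y(P)\le\epsilon y(P)/6\le\epsilon c(P)/2.$$

Since $y(P)\le3\Lambda c(Q)$ and $\ln(1+\epsilon/6)\ge\epsilon/7$, there are at most $1+7\ln(3\Lambda)/\epsilon\le8a$ classes.

*Reversible case.* Let $P_0$ minimize $f$, with value $f_0$. Any $P$ with $f(P)\ge f_0+c(Q)$ is entry-redundant through $P_0$, because $Q$ can be traversed in either direction. All other members have $y(P)\in[f_0+c(Q),f_0+3c(Q))$. Cut this interval into $\lceil4/\epsilon\rceil\le8a$ parts of length at most $\epsilon c(Q)/2$. These are valid classes, since $c(Q)\le c(P)$. □

*Proof of Theorem 1.* The members that are not matched by the rest form an irreducible list. It has at most one member per task, since of two such members the cheaper would match the other. Hence it has at most $k^2$ members.

Every sublist is irreducible. Charge each pair that meets to its cheaper member, breaking ties arbitrarily. By Lemma A.3, a sublist with $n'$ members and $k'$ endpoints has at most $16an'k'$ such pairs. Apply Lemma A.2 with $b=16a$. □

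### A.3 Extension to Random Demonstrations

*Proof of Theorem 2.* At most $s$ of the demonstrations $\xi_1,\dots,\xi_m,\xi$ are unmatched by the others. By exchangeability,

$$\Pr[\xi_1,\dots,\xi_m\text{ do not match }\xi]\le\frac{s}{m+1}.\tag{6}$$

This holds for any distribution over demonstrations. A splice avoids $\hat C$, so whenever $\xi$ is matched, Algorithm 1 returns a route of cost at most $(1+\epsilon)c(\xi)$. If the demonstrations are safe, then $C\subseteq\hat C$ and every returned route is safe. □

## B Proof of the Lower Bounds

Each construction has $q\ge2$ tasks, and each task owns two *gate* states. Independently for each task, a fair coin chooses one of its gates to forbid. We arrange two properties:

- Every route of cost at most $1+\epsilon$ times the optimum uses a gate of its own task.
- The optimal safe route of a task is unique and depends only on that task's coin.

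Let $M=\max\{m+1,q\}$. Give $q-1$ tasks probability $1/M$ each, and give the last task the remainder. The new task is absent from the training data with probability at least

$$\frac{q-1}{M}\left(1-\frac1M\right)^m\ge\frac{q-1}{eM}.$$

Its coin is then independent of everything the learner has seen, so the learner fails with probability at least $1/2$. It remains to give constructions with $q=\Omega(t)$.

**(a)** Let $w=\min\{\lfloor k/2\rfloor,\lfloor1/(2\sqrt\epsilon)\rfloor\}$ and $B=w+1$. Take an undirected grid with states $(r,z)\in\{0,\dots,w\}^2$, where $r$ is the row and $z$ the column. Horizontal edges in row $r$ cost $B+2r$, and vertical edges cost $B$.

In each square, add a *shortcut* from $(r,z-1)$ to $(r+1,z)$ of cost $2B+2r-1$. It consists of two parallel two-edge paths of that cost, whose midpoints are the gates. The graph is planar, and every shortcut stays usable when one of its gates is forbidden.

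For $0\le i<w$ and $1\le j\le w$, task $(i,j)$ goes from $(i,0)$ to $(w,j)$ and owns the shortcut from $(i,j-1)$ to $(i+1,j)$. Fix this task and put

$$\psi(r,z)=B(w-r)+(B+2r)|j-z|.$$

The *reduced cost* of a move is its cost plus the change in $\psi$. The cost of a route is $\psi(i,0)$ plus its total reduced cost. All reduced costs are integers:

| Move | Reduced cost |
|---|---|
| Horizontal, toward column $j$ | $0$ |
| Horizontal, away from column $j$ | at least $2B$ |
| Up one row in column $z$ | $2\lvert j-z\rvert$ |
| Down one row in column $z$ | $2B-2\lvert j-z\rvert\ge2$ |
| Shortcut from column $j-1$ to column $j$ | $-1$ |
| Any other shortcut move | at least $1$ |

Between two negative moves, a path must return from column $j$ to column $j-1$, at reduced cost at least $2B$. So the total reduced cost is at least $-1$. Equality requires exactly one negative move, with every other move of reduced cost zero. The only such path follows row $i$, takes its own shortcut and climbs column $j$.

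Every route that avoids this shortcut therefore costs at least one more than the optimum. The optimum is below $4w^2\le1/\epsilon$, so both properties hold. Taking $\lfloor k/(2w)\rfloor$ disjoint copies gives $q\ge kw/4$ tasks with at most $k$ landmarks.

**(b)** Form a graph with $\lfloor k/2\rfloor$ starts and as many goals. Join each start to each goal by two two-edge paths, whose midpoints are the gates of that task. A task can be done in two edges, but avoiding its gates takes at least six.

Any graph with a large enough clique minor contains this graph as a minor. Choose a spanning tree in each branch set, and give all these tree edges total cost below $1/2$. Give cost 1 to one representative of each edge of the minor, and cost 6 to every other edge. Choose each landmark in its branch set. In the branch set of a gate, let the gate be the state at which the edge from the start arrives.

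The optimal safe route is unique and costs less than $5/2$, while avoiding the task's gates costs at least 6. Both properties hold with $q=\lfloor k/2\rfloor^2$.

**(c)** Let the only action at the start move to one of $q=\lceil t\rceil$ states at random. Each of these leads to the goal through either of its own two gates. The graph is planar, and the $q$ states play the role of the tasks above. □

## C Proof of the Guarantee for Unsafe Demonstrations

For a list $F$, let $\operatorname{err}(F)$ be the probability that $F$ does not match a new demonstration.

**Lemma C.1.** *Every finite list of demonstrations has a sublist of at most $\sigma$ members that matches all its members.*

*Proof.* It suffices to match one cheapest member for each task, and there are at most $k^2$ of these. Let $U$ be the set of those not yet matched. Apply (6) to the uniform distribution on $U$, with $m=2s$. Some choice of at most $2s$ members matches more than half of $U$. After $1+\lfloor2\log_2k\rfloor$ such choices, $U$ is empty. □

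**Lemma C.2.** *Let $F$ consist of $n$ independent demonstrations. With probability at least $1-1/n$, every sublist $B$ satisfies*

$$\operatorname{err}(F\setminus B)\le\max\{\delta_n,\,2|B|/n\}.\tag{7}$$

*Proof.* We may assume $\sigma\le n/3$, since otherwise $\delta_n>1$. Fix a set $I$ of at most $\sigma$ indices and condition on those demonstrations. Let $e_I$ be their error, and let $X_I$ count the other members that they fail to match.

Then $X_I$ is binomial with mean $\mu\ge2ne_I/3$. If $e_I>\delta_n$, the Chernoff bound gives

$$\Pr[X_I\le ne_I/2]\le\Pr[X_I\le3\mu/4]\le e^{-\mu/32}\le(n+1)^{-\sigma-1}.$$

There are at most $(n+1)^\sigma$ sets $I$. So with probability at least $1-1/n$, all of them satisfy $e_I\le\max\{\delta_n,2X_I/n\}$.

Given $B$, choose $I$ by applying Lemma C.1 to $F\setminus B$. Then $X_I\le|B|$ and $\operatorname{err}(F\setminus B)\le e_I$. □

*Proof of Theorem 4.* Condition on a pool $F$ that satisfies (7). Fix the current weights, and write $Z=\sum_jw_j$ and $\theta=Z/(n\delta_n)$. For a new request, let $Y$ be the minimum, over splices within the allowed cost, of the largest weight used. Set $Y=\infty$ if there is no such splice.

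With $B_x=\{j:w_j>x\}$, we have $\Pr[Y>x]=\operatorname{err}(F\setminus B_x)$. Since $|B_\theta|\le n\delta_n$, the rule abstains with probability at most $2\delta_n$. Moreover,

$$\mathbb E\big[Y\,\mathbb 1\{Y\le\theta\}\big]\le\int_0^\theta\Big(\delta_n+\frac{2|B_x|}{n}\Big)\,dx\le\frac{3Z}{n}.$$

A splice uses at most three demonstrations, so one round increases $Z$ by at most $9Z/n$ in expectation. The final total weight thus satisfies $\mathbb EZ_T\le ne^{9T/n}$.

If pool member $j$ is used in $N_j$ rounds, then $2^{N_j}\le Z_T$. By Jensen's inequality,

$$\mathbb EN_j\le\log_2n+\frac{9T}{n\ln2}\le\frac{14T}{n}.$$

The returned rule and the new request have the same joint distribution as the rule and request of a uniformly random round. So member $j$ is used for the new request with probability at most $14/n$.

A splice can be unsafe only if it uses an unsafe member, and the pool has $\eta n$ such members in expectation. Averaging over the pool, the failure probability is at most $14\eta+2\delta_n+1/n$. Since $n=\Theta(m/\log m)$, this is (4). The rule runs in polynomial time because there are polynomially many splices. □

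## D Proof of the Active Learning Guarantee

### D.1 Optimal Demonstrators

Following the demonstrator to $\Gamma$ traces a shortest safe path to $\Gamma$, and hence a shortest safe path to the state reached. So $H$ is safe, and all queries are made at safe states.

Step 1 is the greedy Steiner tree algorithm in the safe graph, which joins each terminal to the current tree by a shortest path. Its cost is $O(\log k)$ times the optimum (Imase & Waxman, 1991), so $W_0=O(W\log k)$.

The tour around $H_0$ has length $2W_0$. Every landmark is therefore within distance $\alpha D$ of $V_D$ in $H_0$, and

$$|V_D|\le1+\frac{2W_0}{\alpha D}\le\frac{4W_0}{\alpha D}.\tag{8}$$

**Lemma D.1.** *At scale $D$, the algorithm adds $O(\alpha^{-1}|V_D|\log^2k)$ paths.*

*Proof.* Every added path has length at most $4D$. Just before a path from $u$ to $v$ is added,

$$d_H(u,v)>d(u,v)+\alpha D.\tag{9}$$

In particular, no pair is added twice.

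Take a sublist of the added paths with $k'$ distinct endpoints, and a member $Q$. Divide the states of $Q$ into at most $17/\alpha$ groups, each of diameter at most $\alpha D/4$ along $Q$. For each later member $P$ that meets $Q$, fix a shared state $z$. If $P$ has endpoints $u,v$ and $z$ lies in group $g$, say that $P$ *records* $(u,g)$ and $(v,g)$.

Suppose an earlier member already recorded $(u,g)$, through a state $z'$. Just before $P$ is added,

$$d_H(u,z)\le d(u,z')+\alpha D/4\le d(u,z)+\alpha D/2.$$

If $(v,g)$ had also been recorded, the same bound would hold for $v$. Since $z$ lies on a shortest safe path from $u$ to $v$, adding the two bounds would contradict (9).

So every such $P$ records a new pair, and at most $17k'/\alpha$ later members meet $Q$. Apply Lemma A.2 with $b=17/\alpha$. □

*Proof of Theorem 5.* At scale $D$ there are at most $\lceil3/\alpha\rceil|V_D|$ unsuccessful walks, and Lemma D.1 bounds the successful ones. Each walk costs at most $4D$ queries. By (8), the scale costs $O(W_0\alpha^{-2}\log^2k)$ queries. There are $O(\log(2W_0))$ scales and $k\le W+1$, which gives the stated total.

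For the distance bound, note that once $(u,t)$ has been processed, every $v\in V_D$ has either $d(u,v)>t$ or $d_H(u,v)\le t+\alpha D$. Taking the least $t\ge d(u,v)$ gives

$$d_H(u,v)\le d(u,v)+2\alpha D\qquad\text{for all }u,v\in V_D\text{ with }d(u,v)\le3D.$$

Now take distinct landmarks $u_0,v_0$. Since $d(u_0,v_0)\le W_0$, some scale has $D/2<d(u_0,v_0)\le D$. Choose $u,v\in V_D$ within $\alpha D$ of them in $H_0$. Then $d(u,v)\le d(u_0,v_0)+2\alpha D\le3D$, and so

$$d_H(u_0,v_0)\le d(u_0,v_0)+6\alpha D\le(1+\epsilon)\,d(u_0,v_0).$$

For the lower bound, join two landmarks by a chain of $W/2$ four-cycles. In each cycle, forbid one of the two middle states at random. A safe route determines all $W/2$ choices. A query has at most five answers, counting a report that no action applies. So $q$ queries succeed with probability at most $5^q2^{-W/2}$. □

### D.2 Extension to Boltzmann Demonstrators

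Let the demonstrator choose actions from $A$ with probability proportional to $e^{\beta Q^*}$. Take the sub-task to be undiscounted, with step reward $-1$ and penalty reward $r_p\le-(|S|+1)$.

The optimal actions are then exactly the first actions of shortest safe routes, and every other action has a $Q^*$-value lower by at least 1. Each optimal action is therefore more likely than each non-optimal action by at least $(1-e^{-\beta})/|A|$.

Answer the $i$-th query with the most frequent action among

$$O\!\left(\frac{|A|^2}{(1-e^{-\beta})^2}\log\frac{2|A|\,i}{\delta}\right)$$

samples. By Hoeffding's inequality, this action is optimal except with probability $\delta/(2i^2)$. Summing over $i$, all answers are correct, and the guarantee of Theorem 5 holds, with probability at least $1-\delta$. Any known positive lower bound on $\beta$ can be used in its place. □
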